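# Limits on ML and LP decoding excess over the binary symmetric channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the margin by which binary linear codes are decoded below their noise threshold. The Linear Programming (LP) excess lemma of Bazzi, Ghazi and Urbanke (2014), extended by Bazzi and Abou-Faycal (2015), turns success on a noisier channel into such a margin, called excess. We construct codes that limit the excess on the Binary Symmetric Channel (BSC) even under Maximum Likelihood (ML) decoding, and we prove corresponding guarantees for ML decoding of all binary linear codes. This determines the best guaranteed ML excess between any two BSCs within a factor of 6, and asymptotically in three low-noise regimes. For crossover probabilities $\beta$ and $2\beta$ with $\beta\to0$, it tends to $\frac12\ln2$, whereas the LP excess lemma gives order $\beta\ln(1/\beta)$. In contrast, for LP decoding with all redundant parity checks, the excess given by the lemma on the BSC can be improved by a factor of at most 2.

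## 1 Introduction

LP decoding [1] replaces the convex hull of a code with a simpler polytope. A decoder has *excess* $\xi$ if it still succeeds after every Log-Likelihood-Ratio (LLR) is moved by $\xi$ in the wrong direction. Bazzi, Ghazi and Urbanke [2] proved that success on a BSC implies positive excess on every less noisy BSC. Bazzi and Audah [3] applied this to the decoder with all redundant parity checks. Bazzi and Abou-Faycal [4] extended both results to discrete Memoryless, Symmetric and LLR-Bounded (MSB) channels. Their lemma covers every LP-relaxation, including the exact one, which is the ML decoder.

A separate line of work transfers ML success of linear codes between channels. Samorodnitsky [5] and Hązła, Samorodnitsky and Sberlo [6] derive error correction from erasure correction by bounding the weight distribution. A recent paper [7] gives the sharp form: linear codes of rate $R$ that achieve capacity on the erasure channel are decodable on every symmetric channel with Bhattacharyya parameter below $1-R$. These decoding theorems start from erasures and conclude success without excess. To our knowledge, the optimal ML excess on the BSC has not been studied.

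In this paper we ask how large the excess in [2, 4] can be made. Sections 1.1 and 1.2 fix the channel model and the decoders. In Section 2 we construct codes whose excess is limited by an actual codeword, and we show that they are nearly the worst linear codes for the ML decoder. In Section 3 we show that the much larger ML excess is not available to the LP decoder, even with all redundant checks.

### 1.1 Channel model

By a *channel* we mean an MSB channel $ch=(\Sigma,p,*)$ with finite alphabet and positive capacity. Thus $*$ is an involution of the finite set $\Sigma$, and $p$ is a distribution with full support. The output has law $p$ on input 0 and law $p^*(a):=p(a^*)$ on input 1, with $p\ne p^*$. The LLR map is $L=\ln(p/p^*)$, its law under $p$ is $\mu$, and the Bhattacharyya parameter is
$$Z=\mathsf E_p\,e^{-L/2}\in(0,1).$$
Primed symbols refer to a second channel $ch'$.

On the $\beta$-BSC, where $0<\beta<1/2$, we have $L=\pm\lambda$ with $\lambda=\ln\frac{1-\beta}{\beta}$. Writing $f=\ln\cosh$, we have $1-2\beta=\tanh(\lambda/2)$ and $\ln(1/Z)=f(\lambda/2)$. Since $f'=\tanh$ is concave on $[0,\infty)$,
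$$2f(x)\ge x\tanh x,\quad\text{and so } f(x)/x^2\text{ is nonincreasing for }x>0.\tag{1}$$

**Notations.** We identify binary vectors with their supports. Relative entropy, in nats, is denoted by $D$. We use the Donsker–Varadhan inequality
$$\mathsf E_\nu\, g\le D(\nu\|\nu_0)+\ln\mathsf E_{\nu_0}e^{g}.\tag{2}$$

### 1.2 LP and ML decoding

Let $Q\subset\mathbb F_2^n$ be a linear code. An *LP-relaxation* of $Q$ is a polytope $P$ with $Q\subset P\subset[0,1]^n$ that is invariant under $x\mapsto(|x_i-c_i|)_i$ for every $c\in Q$. By symmetry we assume that $\mathbf 0$ is sent, so the LLR vector is $\gamma\sim\mu^n$. The decoder *succeeds with excess $\xi$* on $\gamma$ if
$$\langle\gamma-\xi\mathbf 1,x\rangle>0\quad\text{for every nonzero }x\in P.$$
Plain success is the case $\xi=0$. For a family of codes, "with high probability" refers to $n\to\infty$.

The ML decoder corresponds to $P=\operatorname{conv}(Q)$. On the $\beta$-BSC, it succeeds with excess $(1-2\theta)\lambda$ iff every nonzero codeword $c$ has fewer than $\theta|c|$ errors in its support.

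Let $\epsilon_Q$ be the least possible decoding error probability for a uniformly random codeword. We need the standard bounds
$$\epsilon_Q\le\Pr[\text{ML fails on }\gamma]\le\mathsf E\min\Big\{1,\sum_{c\in Q\setminus\{\mathbf 0\}}e^{-\langle\gamma,c\rangle}\Big\}\le2\epsilon_Q.\tag{3}$$
The first two are immediate. For the third, let $W(y|c)$ be the transition probabilities. By symmetry, the expectation equals
$$\frac1{|Q|}\sum_y\sum_{x\in Q}\min\Big\{W(y|x),\sum_{c\ne x}W(y|c)\Big\}.$$
If $\hat x$ maximizes $W(y|\cdot)$, the sum over $x$ is at most $2\sum_{c\ne\hat x}W(y|c)$, which gives (3).

**Definition 1.1 (Guaranteed ML excess).** Let $\xi_{ML}(ch,ch')$ be the supremum of the numbers $\xi$ with the following property. Every infinite family of binary linear codes whose ML decoder succeeds on $ch'$ with high probability also has ML success on $ch$ with excess $\xi$ with high probability. In this notation, a BSC is represented by its crossover probability.

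## 2 ML excess

Our starting point is the following lemma.

**Lemma 2.1 ([2, 4]).** *(LP excess lemma) Fix a channel $ch=(\Sigma,p,*)$ and a family of LP-relaxations. Suppose that, for some $\alpha>0$, the decoder succeeds with high probability on every $(\Sigma,p',*)$ with $\|p-p'\|_1\le\alpha$. Then, for some constant $\xi>0$, it succeeds on $ch$ with excess $\xi$ with high probability.*

The proof in [4] uses just one distorted channel. If $ch$ is the $\beta$-BSC and that channel is the $\beta'$-BSC, it gives the excess
$$\xi_0(\beta,\beta')=\frac{\lambda(\beta'-\beta)}{2(1-\beta')}.$$
By (3) and channel degradation, ML success on a BSC implies ML success on all less noisy BSCs. So, between BSCs, the hypothesis in Definition 1.1 is that of Lemma 2.1 with $\alpha=2(\beta'-\beta)$.

**Theorem 2.2.** *(Optimal ML excess) In (a)–(c), let $0<\beta<\beta'<1/2$.*

*(a) For all such $\beta,\beta'$,*
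$$\tfrac13(1-2\beta)(\lambda-\lambda')\le\xi_{ML}(\beta,\beta')\le2(1-2\beta)(\lambda-\lambda').$$

*(b) If $\beta'\to0$ and $\lambda/\lambda'\to1$, then*
$$\xi_{ML}(\beta,\beta')=\big(\tfrac12+o(1)\big)\ln\frac{\beta'}{\beta}.$$

*(c) Fix an integer $j\ge1$. If $\beta'\to0$ and $\beta=\beta'(3\lambda'e^{-\lambda'})^{1/j}=\beta'^{\,1+1/j-o(1)}$, then*
$$\xi_{ML}(\beta,\beta')=(1+o(1))\frac{\lambda}{2j+1}.$$

*(d) Fix any channel $ch'$, with Bhattacharyya parameter $Z'$. As $\beta\to0$,*
$$\xi_{ML}(\beta,ch')=\ln\frac{Z'^2}{\beta}+o(1).$$

For example, (b) gives $\xi_{ML}(\beta,2\beta)\to\frac12\ln2$, while $\xi_0(\beta,2\beta)\sim\frac12\beta\ln(1/\beta)$. The case $j=1$ of (c) says that if a linear code corrects random errors of small rate $\beta'$, then random errors of rate about $\beta'^2$ hit at most a $\frac13+o(1)$ fraction of each nonzero codeword. The constant $\frac13$ cannot be lowered.

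All four upper bounds come from one construction, a capacity-approaching code with repeated bits (Section 2.1). The lower bounds need more than the convexity used in Lemma 2.1. For (a)–(c), we condition on the output of the noisier channel, where [2, 4] condition on the cleaner one, and we apply (3) (Section 2.2). For (d), we exploit linearity by adding up many samples from a posterior distribution on codewords (Section 2.3).

### 2.1 Codes with small excess

Let $S$ and $S'$ be sums of $\ell$ independent samples from $\mu$ and $\mu'$, respectively, and put
$$H_\ell=\mathsf E\log_2(1+e^{-S'}).$$
Since $\ln(1+u)\le\sqrt u$,
$$H_\ell\le2Z'^{\,\ell}.\tag{4}$$

**Lemma 2.3.** *Suppose that $\Pr[S\le\ell\xi]>H_\ell$. Then there is a family of linear codes of positive rate such that, with high probability:*

- *the ML decoder succeeds on $ch'$;*
- *on $ch$, some nonzero codeword $c$ satisfies $\langle\gamma-\xi\mathbf 1,c\rangle\le0$.*

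*Hence no LP-relaxation of these codes has excess $\xi$ on $ch$, and $\xi_{ML}(ch,ch')\le\xi$.*

*Proof.* Fix $\rho$ with $H_\ell<\rho<\Pr[S\le\ell\xi]$. Sending one bit $\ell$ times over $ch'$ gives a symmetric channel of capacity $1-H_\ell$. Linear codes achieve the capacity of such channels [8, Section 6.2]. So there are linear codes of length $m$ and codimension $\lfloor\rho m\rfloor$ whose ML error probability on it vanishes. Repeat each of their bits $\ell$ times. The resulting codes have the first property.

On $ch$, with high probability more than $\rho m$ of the $m$ blocks have LLR sum at most $\ell\xi$. The corresponding columns of the outer parity check matrix are linearly dependent. Thus some nonzero codeword is a union of these blocks. ∎

*Proof of the upper bounds in Theorem 2.2.*

**(a)** Let $r=\lambda'/\lambda$ and $\theta=\beta+r^2(\frac12-\beta)$. By strict convexity of the binary relative entropy and by (1),
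$$D(\theta\|\beta)<r^2D(\tfrac12\|\beta)=r^2f(\lambda/2)\le f(\lambda'/2)=\ln(1/Z').$$
A block has at least $\theta\ell$ errors with probability $e^{-\ell D(\theta\|\beta)-o(\ell)}$. By (4), this exceeds $H_\ell$ for large $\ell$. Lemma 2.3 gives
$$\xi_{ML}\le(1-2\theta)\lambda=(1-2\beta)(1-r^2)\lambda\le2(1-2\beta)(\lambda-\lambda').$$

**(b), (c)** Take $\ell=2j+1$. A block of odd length has no ties, which allows a better estimate than (4). Assume $\lambda'\ge3$, and let $b_k$ be the probability of $k$ errors in a block on the $\beta'$-BSC. For $0\le i\le j$,
$$b_{j-i}\,e^{-(2i+1)\lambda'}=b_{j+1+i}\le e^{-i\lambda'}b_{j+1}.$$
Therefore
$$\begin{aligned}
H_\ell\ln2&=\sum_{i=0}^{j}\Big[b_{j-i}\ln\big(1+e^{-(2i+1)\lambda'}\big)+b_{j+1+i}\ln\big(1+e^{(2i+1)\lambda'}\big)\Big]\\
&\le b_{j+1}\sum_{i\ge0}e^{-i\lambda'}\big(2+(2i+1)\lambda'\big)\le2\lambda'b_{j+1},
\end{aligned}$$
and so $H_\ell\le3\lambda'e^{-\lambda'}b_j$.

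On the $\beta$-BSC, a block has exactly $j$ errors with probability greater than $(\beta/\beta')^jb_j$, and then $S=\lambda$. By Lemma 2.3,
$$\xi_{ML}(\beta,\beta')\le\frac{\lambda}{2j+1}\qquad\text{whenever}\qquad j\ln\frac{\beta'}\beta\le\lambda'-\ln(3\lambda').$$
In (c) the condition holds with equality. In (b) we have $\ln(\beta'/\beta)\le\lambda-\lambda'=o(\lambda')$. So the largest admissible $j$ is $(1-o(1))\lambda'/\ln(\beta'/\beta)$, which gives the claimed bound.

**(d)** Let $\ell$ be the least integer with $2Z'^{\,\ell}<\beta$. A block contains an error with probability at least $\beta$, and then $S\le(\ell-2)\lambda$. By (4) and Lemma 2.3, $\xi_{ML}\le\lambda-2\lambda/\ell$. As $\beta\to0$, we have $\lambda=\ln(1/\beta)+o(1)$ and $\lambda/\ell\to\ln(1/Z')$. ∎

### 2.2 ML excess lemma

For a channel $ch$ and $0<s<1$, define
$$\xi_s=-\frac1s\ln\mathsf E_p\,e^{-sL},\qquad p_s=p\,e^{-s(L-\xi_s)}.$$
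Then $p_s$ is a probability distribution, and $\xi_s>0$ is the Rényi divergence of order $1-s$ between $p$ and $p^*$.

**Lemma 2.4.** *(ML excess lemma) Suppose that a Markov kernel $T$ from $\Sigma$ to $\Sigma'$ maps $p$ to $p'$ and $p_s$ to $p'^*$. Then, for every linear code $Q$,*
$$\Pr_{\gamma\sim\mu^n}[\text{ML fails on }\gamma-\xi_s\mathbf 1]\le2\Pr_{\gamma'\sim\mu'^n}[\text{ML fails on }\gamma'].$$

*Proof.* Let $Y\sim p^n$, and obtain $Y'\sim p'^n$ by applying $T$ independently to each coordinate. Let $\gamma$ and $\gamma'$ be their LLR vectors. Given $Y'$, the coordinates of $Y$ are independent, and
$$\mathsf E\big[e^{-s(\gamma_i-\xi_s)}\mid Y'\big]=\frac{\sum_ap_s(a)T(Y_i'|a)}{p'(Y_i')}=e^{-\gamma_i'}.$$
By Markov's inequality, $\Pr[\langle\gamma-\xi_s\mathbf 1,c\rangle\le0\mid Y']\le e^{-\langle\gamma',c\rangle}$ for each codeword $c$. The conditional failure probability is thus at most $\min\{1,\sum_{c\ne\mathbf 0}e^{-\langle\gamma',c\rangle}\}$. Now take expectations and apply (3) to $ch'$. ∎

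*Proof of the lower bounds in Theorem 2.2(a)–(c).* Let $T$ keep every error, and keep a correct symbol correct with probability $(1-\beta')/(1-\beta)$. It maps $p$ to $p'$.

As $s$ goes from 0 to 1, the $p_s$-probability of the correct symbol decreases from $1-\beta$ to $\beta$. Choose $s\in(0,1)$ so that it equals $(1-\beta)e^{-\lambda'}$. Then $T$ maps $p_s$ to $p'^*$, so $\xi_{ML}\ge\xi_s$ by Lemma 2.4. The two values of $p_s/p$ are
$$e^{-s(\lambda-\xi_s)}=e^{-\lambda'},\qquad e^{s(\lambda+\xi_s)}=\frac{1-(1-\beta)e^{-\lambda'}}{\beta}.\tag{5}$$

**(a)** The function $f$ is even and convex, with $f(0)=0$. Together with (1), this gives
$$\xi_s=\frac{f(\lambda/2)-f((1-2s)\lambda/2)}{s}\ge\frac{1-|1-2s|}{s}f(\lambda/2)\ge2(1-s)f(\lambda/2)\ge\frac{(1-2\beta)(1-s)\lambda}{2}.$$
By (5), $(1-s)\lambda=\lambda-\lambda'-s\xi_s$. Hence $2\xi_s\ge(1-2\beta)(\lambda-\lambda')-\xi_s$, as required.

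**(b), (c)** Put $g=2s\xi_s$. From (5),
$$\xi_s=\frac{\lambda g}{2\lambda'+g},\qquad e^g=\frac{\beta'}{\beta}\Big(1-\frac{\beta'(\beta'-\beta)}{(1-\beta')^2}\Big).$$
Since $\beta'-\beta\le\beta'\ln(\beta'/\beta)$, we have $g=(1-O(\beta'^2))\ln(\beta'/\beta)$ as $\beta'\to0$. In (b), $g=o(\lambda')$ and so $\xi_s\sim g/2$. In (c), $g\sim\lambda'/j$ and so $\xi_s\sim\lambda/(2j+1)$. ∎

### 2.3 Sparse noise

In this subsection we drop the primes, so $\Sigma,p,L,\mu$ and $Z$ refer to $ch'$. We keep $\lambda=\ln\frac{1-\beta}\beta$.

**Lemma 2.5.** *For every channel $ch'$ and $\varepsilon>0$, there is $\beta_0>0$ with the following property. Let $Q$ be a linear code whose ML decoder succeeds on $ch'$ with probability at least $1/2$. Let $0<\beta\le\beta_0$ and $\theta=(\ln(1/Z)+3\varepsilon)/\lambda$. Then, for every $w\ge1$,*
$$\Pr_{\mathbf e\sim Ber(\beta)^n}\big[\exists c\in Q:\ |c|=w,\ |c\cap\mathbf e|\ge\theta w\big]\le e^{-\varepsilon w}.$$

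*Proof of the lower bound in Theorem 2.2(d).* A codeword of weight $d\ge1$ makes the ML decoder fail on $ch'$ with probability at least $\Pr_p[L\le0]^d$. So a family that succeeds with high probability has minimum distance $d_n\to\infty$. Summing Lemma 2.5 over $w\ge d_n$, we see that it succeeds on the $\beta$-BSC with excess
$$(1-2\theta)\lambda=\lambda-2\ln(1/Z)-6\varepsilon$$
with high probability. Since $\varepsilon$ is arbitrary, the bound follows. ∎

To prove Lemma 2.5, we plant a random codeword in the channel noise and resample it from its posterior distribution. This device is familiar from the proof of the spread lemma in [9]. Here it shows that the planted codeword can be located. If it could not, many posterior samples would be nearly disjoint, and their sum would be a codeword of very negative cost.

**Lemma 2.6.** *(Localization) Let $q$ be a distribution on $\Sigma$ with $\delta:=-\mathsf E_qL>0$. There are $K,\kappa>0$, depending only on $ch'$ and $q$, such that the following holds. Let $Q$ be as in Lemma 2.5, and let $X$ be a random codeword of weight $w\ge1$, with any distribution. Given $X$, draw $Y_1,\dots,Y_n$ independently, from $q$ where $X_i=1$ and from $p$ where $X_i=0$. Then for each $t\ge1$ there is a set $U$, determined by $Y$, with*
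$$\mathsf E|U|\le tw\qquad\text{and}\qquad\mathsf E|X\setminus U|\le Kt^{-\kappa}w.$$

*Proof.* Put $M=\|L\|_\infty$ and $\gamma_i=L(Y_i)$.

*Step 1: no point of $\operatorname{conv}(Q)$ has very negative cost.* The closed convex cone
$$C=\{v\in\mathbb R^n:\langle v,c\rangle\ge0\text{ for all }c\in Q\}$$
has $\mu^n(C)\ge1/2$. We use Talagrand's convex distance inequality [10, Theorem 4.1.1] in its Euclidean form. For a product measure $\mu^n$ on $[-M,M]^n$ and a convex set $C$, it states that
$$\mathsf E_{v\sim\mu^n}\exp\Big(\frac{\operatorname{dist}(v,C)^2}{16M^2}\Big)\le\frac1{\mu^n(C)}.$$
By convexity of relative entropy, the law of $Y$ has relative entropy at most $wD(q\|p)$ with respect to $p^n$. So (2) gives $\mathsf E\operatorname{dist}(\gamma,C)^2\le4K_0w$, where $K_0=4M^2(D(q\|p)+1)$.

For $z\in\operatorname{conv}(Q)$,
$$\langle\gamma,z\rangle\ge-\|z\|_2\operatorname{dist}(\gamma,C)\ge-\|z\|_2^2-\tfrac14\operatorname{dist}(\gamma,C)^2.$$
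Hence every function $z=z(Y)\in\operatorname{conv}(Q)$ satisfies
$$\sum_i\mathsf E[\gamma_iz_i+z_i^2]\ge-K_0w.\tag{6}$$

*Step 2: sums of posterior samples.* Let $a_i=\Pr[X_i=1\mid Y]$. Given $Y$, draw a Poisson number, of mean $t$, of independent samples from the conditional law of $X$. Their sum modulo 2 is a codeword. Its mean is therefore a point $z\in\operatorname{conv}(Q)$, with
$$z_i=\tfrac12(1-e^{-2ta_i}),\qquad ta_i-(ta_i)^2\le z_i\le\min\{ta_i,1\}.$$

Let $Y_{-i}$ be $Y$ without its $i$-th coordinate, and let $\pi_i=\Pr[X_i=1\mid Y_{-i}]$. Given $X_i$, the variable $Y_i$ is independent of $Y_{-i}$. With $R=\max_aq(a)/p(a)\ge1$, it follows that
$$a_i=\frac{\pi_iq(Y_i)}{(1-\pi_i)p(Y_i)+\pi_iq(Y_i)}\le R\pi_i,\qquad\mathsf E[\gamma_ia_i\mid Y_{-i}]=\mathsf E[\gamma_iX_i\mid Y_{-i}]=-\delta\pi_i.$$
Set $A=(M+1)R^2$, $B=4(A+\delta)$ and $\phi(u)=u/(1+u)$. With $u=t\pi_i$, we obtain
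$$\mathsf E[\gamma_iz_i+z_i^2\mid Y_{-i}]\le\min\{-\delta u+Au^2,\ A\}\le-\delta\phi(u)+B\phi(u)^2.\tag{7}$$
For the last inequality, use $\phi(u)\le u\le2\phi(u)$ when $u\le1$, and $\frac12<\phi(u)<1$ when $u>1$.

*Step 3: a differential inequality.* Let $F(t)=\sum_i\mathsf E\,\phi(t\pi_i)$. Since $\phi(u)^2=\phi(u)-u\phi'(u)$, inequalities (6) and (7) give
$$-K_0w\le-\delta F(t)+B\big(F(t)-tF'(t)\big)\qquad\text{for all }t\ge1.$$
Put $\kappa=\delta/B$ and $G(t)=F(t)+K_0w/(B-\delta)$. The inequality becomes $tG'(t)\le(1-\kappa)G(t)$, so $G(t)\le G(1)t^{1-\kappa}$. Also $F(1)\le\sum_i\mathsf E\pi_i=w$. Thus
$$F(t)\le\tfrac12Kwt^{1-\kappa},\qquad\text{where }K=2+\frac{2K_0}{B-\delta}.$$

Take $U=\{i:t\pi_i>1\}$. Then $\mathsf E|U|\le t\sum_i\mathsf E\pi_i=tw$. The event $i\notin U$ is determined by $Y_{-i}$, so
$$\mathsf E|X\setminus U|=\sum_i\mathsf E\big[\pi_i1_{\{t\pi_i\le1\}}\big]\le\frac{2F(t)}t\le Kt^{-\kappa}w.\qquad∎$$

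*Proof of Lemma 2.5.* Consider the distribution $q\propto pe^{-sL}$. At $s=1/2$ it is invariant under $*$, so $\mathsf E_qL=0$ and $D(q\|p)=\ln(1/Z)$. The mean $\mathsf E_qL$ is strictly decreasing in $s$. Fix $s$ slightly above $1/2$, so that
$$\mathsf E_qL<0\qquad\text{and}\qquad D(q\|p)\le\ln(1/Z)+\varepsilon.$$

Let $\omega$ be the probability to be bounded, and assume $\omega>0$. Draw $\mathbf e$ from $Ber(\beta)^n$ conditioned on the event in question, and let $X=X(\mathbf e)$ be a codeword witnessing it. Generate $Y$ and $U$ from $X$ as in Lemma 2.6. Then
$$\mathsf E|\mathbf e\cap U|\ge(\theta-Kt^{-\kappa})w.$$

The law of $(\mathbf e,Y)$ has relative entropy $\ln(1/\omega)+wD(q\|p)$ with respect to $Ber(\beta)^n\times p^n$. By the chain rule, this bounds the average relative entropy of the law of $\mathbf e$ given $Y$ with respect to $Ber(\beta)^n$. For $h>0$, apply (2) to $h|\mathbf e\cap U|$ for each value of $Y$, and average:
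$$h\,\mathsf E|\mathbf e\cap U|\le\ln(1/\omega)+wD(q\|p)+\beta e^h\,\mathsf E|U|.$$
Combining these estimates,
$$\frac{\ln(1/\omega)}w\ge h\theta-hKt^{-\kappa}-\beta e^ht-\ln(1/Z)-\varepsilon.$$

Choose $t=\lambda^{2/\kappa}$ and $h=\ln\frac1{\beta\lambda t}$. As $\beta\to0$, we have $h/\lambda\to1$, $hKt^{-\kappa}\to0$ and $\beta e^ht=1/\lambda\to0$. The right side therefore tends to $2\varepsilon$. It does not depend on $Q$, $n$ or $w$, so it is at least $\varepsilon$ for $\beta\le\beta_0(ch',\varepsilon)$. ∎

**Remark 2.7.**

I) Lemma 2.5 is what the union bound would give if $Q$ had at most $Z^{-w}$ codewords of weight $w$. The proof uses no bound on the weight distribution.

II) We do not determine $\xi_{ML}(\beta,\beta')$ exactly for a fixed pair of BSCs. In particular, we do not know whether Lemma 2.3, optimized over $\ell$, is always tight.

### 2.4 Gaussian channel

The proof of Lemma 2.4 also works with densities. On the Gaussian channel with noise variance $\sigma^2$,
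$$p=\mathcal N(1,\sigma^2),\qquad p_s=\mathcal N(1-2s,\sigma^2),\qquad\xi_s=\frac{2(1-s)}{\sigma^2}.$$
The map $y\mapsto1+(y-1)/s$ sends $p$ and $p_s$ to the two output laws of the Gaussian channel with $\sigma'=\sigma/s$. The lemma thus gives the excess $\frac2{\sigma^2}\cdot\frac{\sigma'-\sigma}{\sigma'}$.

Up to the LLR normalization $2/\sigma^2$, this is the value in the scaling identity of [4, Section 2.1], which holds for every LP-relaxation. By that identity, a larger excess would imply success at some $\sigma''>\sigma'$, which is impossible at rates between the two capacities. So Lemma 2.4 is exactly tight on this channel, and the ML and LP guarantees coincide. On the BSC they do not, as we show next.

## 3 Redundant parity checks

In [3, 4], Lemma 2.1 is applied to the LP decoder whose checks are all the nonzero dual codewords. We call it the *all-checks decoder*. It succeeds on $\gamma$ iff $\langle\gamma,x\rangle>0$ for every nonzero $x$ in the cone [1, 11]
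$$\mathcal K(Q)=\Big\{x\ge0:\ x_i\le\sum_{i'\in z\setminus\{i\}}x_{i'}\ \text{ for all }z\in Q^\perp\text{ and }i\in z\Big\}.$$
One might hope that this decoder shares some of the gain in Theorem 2.2. In fact its guaranteed excess is at most $2\xi_0$.

**Theorem 3.1.** *Let $0<\beta<\beta'<1/2$ and $\xi>2\xi_0(\beta,\beta')$. There is a family of linear codes of positive rate whose all-checks decoder succeeds with high probability on every BSC with crossover probability at most $\beta'$, but whose probability of failing with excess $\xi$ on the $\beta$-BSC is bounded away from zero.*

The proof needs codes with one coordinate that can carry a constant fraction of a pseudocodeword.

**Lemma 3.2.** *There is an infinite family of linear codes $Q_m^+$, of dimension at least $m/2$ and with coordinates $0,1,\dots,m$, such that the following holds. Every nonzero $x\in\mathcal K(Q_m^+)$ can be normalized so that $\sum_{i\ge1}x_i=1$, and:*

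*(i) the maximum $\tau_m$ of $x_0$ over normalized $x$ lies in $[1/10,1]$;*

*(ii) for each $\varepsilon>0$ there is $\zeta>0$ such that $\sum_{i\in U}x_i\le\varepsilon$ for all $m$, all normalized $x$, and all $U\subset\{1,\dots,m\}$ with $|U|\le\zeta m$.*

*Proof of Theorem 3.1.* Scale the LLRs to $\pm1$, and put $\eta=\xi/\lambda>(\beta'-\beta)/(1-\beta')$. Choose $\varepsilon>0$ so small that
$$1-2\beta'-5\varepsilon>0\qquad\text{and}\qquad2(\beta'-\beta)+6\varepsilon<\eta(2-2\beta'-5\varepsilon).\tag{8}$$
Take $\zeta$ from (ii). Call a block of $\ell$ symbols *bad* if its LLR sum is below $\ell(1-2\beta'-\varepsilon)$. Fix $\ell\ge1/\varepsilon$ so large that a block is bad with probability at most $\zeta/2$ on the $\beta'$-BSC, and hence on every less noisy BSC. By (i), there is an integer $k=k_m\in[1,10\ell]$ with
$$1-2\beta'-5\varepsilon\le k\tau_m/\ell\le1-2\beta'-4\varepsilon.$$
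Repeat coordinate 0 of $Q_m^+$ $k$ times, and every other coordinate $\ell$ times.

The cone of the new code consists of the vectors that are constant on blocks and whose block values lie in $\mathcal K(Q_m^+)$. The checks of weight 2 and the checks of $Q_m^+$ make these conditions necessary. Conversely, consider the inequality for a check $z$ and $i\in z$. It is trivial if $z$ meets the block of $i$ at least twice. Otherwise it follows from the check of $Q_m^+$ formed by the blocks that $z$ meets an odd number of times.

Suppose that the crossover probability is at most $\beta'$. With high probability at most $\zeta m$ of the blocks $1,\dots,m$ are bad. By (ii), every normalized $x$ then has cost at least
$$\ell(1-2\beta'-\varepsilon)-2\ell\varepsilon-k\tau_m\ge\ell\varepsilon>0,$$
so the decoder succeeds.

Now use the $\beta$-BSC, and fix a normalized $x$ with $x_0=\tau_m$. Its cost on blocks $1,\dots,m$ has mean $\ell(1-2\beta)$ and is at least $-\ell$. By Markov's inequality, this cost is at most $\ell(1-2\beta+\varepsilon)$ with probability at least $\varepsilon/3$. Independently, all of block 0 is flipped with probability at least $\beta^{10\ell}$. When both events occur, the cost of $x$ after subtracting $\eta$ from every LLR is at most
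$$\ell(1-2\beta+\varepsilon-\eta)-k\tau_m(1+\eta)\le\ell\big[2(\beta'-\beta)+6\varepsilon-\eta(2-2\beta'-5\varepsilon)\big].$$
This is negative by (8). ∎

*Proof of Lemma 3.2.* A family of Tanner graphs is *asymptotically strong* if for every $\varepsilon>0$ there is $\zeta>0$ such that its LP decoder succeeds on each vector equal to $-1$ on at most a $\zeta$ fraction of the coordinates and to $\varepsilon$ elsewhere. By [3, Theorem 1.3], this holds for graphs of variable degree $d_v$ and bounded check degree in which all sets of at most a fixed fraction of the variables expand by an integer factor greater than $2d_v/3$. Such graphs exist with rate at least $1/2$ [12, Proposition 3]. Let $Q_m\subset\mathbb F_2^m$, with $m\ge10$, be their codes.

The dual $Q_m^\perp$ has at least $2^{m/2}$ cosets, and at most $2^{0.47m}$ vectors have weight below $m/10$. So some coset $v+Q_m^\perp$ has minimum weight at least $m/10$. Define
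$$Q_m^+=\{(v\cdot c\bmod2,\ c):c\in Q_m\}.$$
Its dual codewords are the $(0,z)$ with $z\in Q_m^\perp$ and the $(1,z)$ with $z\in v+Q_m^\perp$. The check $(1,v)$ gives $x_0\le\sum_{i\ge1}x_i$, which justifies the normalization and shows that $\tau_m\le1$. The checks $(0,z)$ include those of the Tanner graph, so (ii) follows from asymptotic strength.

Finally, let $V$ be the set of coordinates on which $Q_m$ is not identically zero. Unit vectors outside $V$ lie in $Q_m^\perp$. Hence no $z\in Q_m^\perp$ meets $V$ exactly once, and every $z\in v+Q_m^\perp$ meets $V$ at least $m/10$ times. It follows that $(m/10,\mathbf 1_V)\in\mathcal K(Q_m^+)$, and so $\tau_m\ge1/10$. ∎

Note that Theorem 2.2 applies to the codes of Theorem 3.1, since LP success implies ML success. For $\beta'=2\beta$ and small $\beta$, a single family can therefore have ML excess at least $\frac12\ln2-o(1)$ and all-checks excess only $O(\beta\ln(1/\beta))$.
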